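# Iteratively reweighted kernel machines match the oracle under every input distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine that is told how much each coordinate matters can need far fewer samples than one that is not. We show that, for typical targets, iterative reweighting replaces this advice at almost no statistical cost. Let the target be drawn from a Gaussian process whose covariance is an inner-product kernel with unknown coordinate weights. Given $n\cdot\mathrm{polylog}(nd)$ noisy samples, a reweighted kernel machine predicts as well, up to any fixed additive error, as the Bayes-optimal oracle that knows the weights and sees $n$ noiseless samples. This holds for every input distribution on $[-1,1]^d$ and every weight vector, sparse or not. The running time is nearly linear in $d$ and polynomial in $n$, with exponents that do not depend on the degree of the target.

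## 1 Introduction

The accuracy of a kernel method in high dimensions is decided largely by the metric inside the kernel. Practitioners therefore fit one weight per coordinate, a procedure known as automatic relevance determination [20, 22]. The underlying optimization problems are nonconvex, and guarantees for solving them are scarce.

Zhu, Davis, Drusvyatskiy and Fazel [27] obtained such a guarantee for Iteratively Reweighted Kernel Machines (IRKM). Their algorithm alternates Kernel Ridge Regression (KRR) with a weight update that uses the derivative of the RKHS norm, called the derivative norm (DN) estimator. They proved that IRKM learns sparse hierarchical polynomials from uniform samples on the hypercube. They also stress that the algorithm is meant for arbitrary data, and that the uniform measure only makes an analysis possible.

Two questions remain. Does reweighting work when the coordinates are dependent, redundant or confined to a manifold? And how does it compare with knowing the correct weights in advance?

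> For typical targets, iterative reweighting efficiently attains the sample complexity of the best method that knows the weights, up to logarithmic factors, whatever the input distribution may be.

### 1.1 Summary of results

Let $\mu$ be a distribution on $[-1,1]^d$. For a probability vector $w$, consider the kernel
$$K_w(x,z)=g\Big(\sum_{j=1}^d w_jx_jz_j\Big),$$
where $g$ has positive Taylor coefficients and $g(1)\le1$. These are the weighted kernels of [27]. On the hypercube they include the Gaussian and Laplace kernels.

The target $f^*$ is a single draw from the centered Gaussian process with covariance $K_{w^*}$. The learner sees noisy values of $f^*$ and knows neither $w^*$ nor $\mu$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_{w^*}$ on $L_2(\mu)$, and set
$$\mathcal R(n)=\sum_{i>n}\lambda_i .$$
No method with $n$ samples has mean squared error below $\mathcal R(n)$, even if it knows $w^*$ and $\mu$ and the labels are noiseless.

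**Theorem 1 (Informal).** *Fix $g$ and $\epsilon>0$. For every $\mu$, $w^*$ and $n$, a multiscale version of IRKM with $N=n\cdot\mathrm{polylog}(nd)$ noisy samples returns a predictor satisfying*
$$\mathbb E\|\hat f-f^*\|^2_{L_2(\mu)}\le\mathcal R(n)+\epsilon .$$
*It uses $\widetilde O(n^4+dn^3)$ arithmetic operations.*

The theorem imposes no incoherence, covariance or density condition. Irrelevant coordinates may be noisy copies, products or arbitrary functions of the relevant ones. The weights $w^*$ need not be identifiable, and the algorithm does not try to recover them.

**An example.** Suppose that $g$ is a polynomial of degree $\ell$ and that $w^*$ is uniform on $r$ unknown coordinates. Then $\mathcal R(n)=0$ for $n=\binom{r+\ell}{\ell}$, and on the uniform hypercube order $r^\ell$ samples are necessary. The known guarantees compare as follows.

| Method | Inputs | Samples $N$ | Time |
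|---|---|---|---|
| KRR with a fixed kernel | any $\mu$ | $d^\ell$ | $d\cdot\mathrm{poly}(N)$ |
| $\ell_1$ regression over all monomials | any $\mu$ | $r^\ell\log d$ | $d^\ell\cdot\mathrm{poly}(N)$ |
| IRKM [27], leap-one targets | uniform hypercube, $r<d^{1/(\ell+1)}$ | above $r^{\ell+1}$ | $d\cdot\mathrm{poly}(N)$ |
| Theorem 1 | any $\mu$, any $r$ | $r^\ell\,\mathrm{polylog}(d)$ | $d\cdot\mathrm{poly}(N)$ |

The second row shows that the difficulty is computational. It cannot be avoided for worst-case targets. A parity of $\ell$ coordinates has bounded norm in a suitably weighted RKHS, yet statistical query algorithms need $d^{\Omega(\ell)}$ resources to learn it [5]. Theorem 1 shows that no input distribution creates this obstruction for typical targets.

**Extensions and scope.** The formal result, Theorem 3, also covers misspecified labels, arbitrary bounded base kernels in place of $x_jz_j$, and every full Mahalanobis metric that is normalized on the cube. The power of the logarithm is exponential in the degree needed to approximate $g$. The guarantee averages over the target, so it does not imply the worst-case leap theorem of [27].

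### 1.2 Further related works

**Feature learning with kernel machines.** The closest work is [27], which builds on recursive feature machines [21]. Its sequel [28] shows that one KRR fit recovers the central subspace of a multi-index polynomial, again on the uniform hypercube. Ruan, Liu and Jordan [23] analyze nonconvex kernel feature selection, with the aim of recovering the relevant coordinates. Bach [3] searches a hierarchy of product kernels by convex optimization and proves selection consistency under conditions on the design.

**Adapting to unknown length scales.** Hyperpriors on the weights give adaptive posterior contraction rates [4, 26], without a bound on the running time. Learning a convex combination of kernels costs only a logarithmic factor statistically [7]. Applied to all products of $\ell$ base kernels, this gives the second row of the table. The lower bound in the first row is a dimension argument [15].

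**Hierarchical and generic targets.** Staircase and leap structure was introduced for neural networks in [1, 2]. Random perturbations of product or Gaussian input distributions are known to make low-dimensional targets easy [6, 14]. Here the input distribution is worst-case and the target is random. Daniely [8] learns deep hierarchies when intermediate concepts carry their own labels. We observe one scalar label.

**Techniques.** Our proof uses Gaussian integration by parts [24], with a Fisher information bound as in the van Trees inequality [10]. Averaging a resolvent over a random coefficient is reminiscent of Wegner's estimate [29]. Controlling adaptivity by description length comes from adaptive data analysis [9], and the convexity of learning a kernel mixture is classical [17].

### 1.3 Outline

Section 2 fixes notation and Section 3 collects facts about kernel spectra. Section 4 states the algorithm and the main theorem, and Section 5 sketches the argument. Complete proofs are in the appendices.

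## 2 Notation

We write $\Delta_d$ for the probability simplex, with $d\ge2$, and $C$ for absolute constants whose value may change. A *dyadic* number is one of $1,2,4,\dots$. PSD stands for positive semidefinite, and $\preceq$ is the PSD order on matrices and on kernels.

The symbol $\odot$ denotes the Hadamard product. The symbol $A\bullet B$ denotes the matrix whose $p$'th row is the Kronecker product of the $p$'th rows of $A$ and $B$. Thus
$$(A\bullet B)(A\bullet B)^\top=AA^\top\odot BB^\top .$$

The sample is $\{(x^{(p)},y_p)\}_{p=1}^N$, and $X$ stands for its inputs. A kernel and its $N\times N$ Gram matrix share a symbol. Bold vectors are normalized, so that $\mathbf y=(y_1,\dots,y_N)/\sqrt N$. Given kernels or matrices $K_1,\dots,K_d$ and a vector $v$, we set $K_v=\sum_jv_jK_j$.

## 3 Preliminaries on kernel spectra

### 3.1 The oracle learning curve

Let $K$ be a bounded PSD kernel with a measurable feature map $\phi$ into a separable Hilbert space. Define $\mathcal R(n)$ from its eigenvalues on $L_2(\mu)$, as above. Part (a) of the next lemma is due to Micchelli and Wahba [18].

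**Lemma 2.** *(a) Let $f^*$ be a centered Gaussian process with covariance $K$. Every estimator based on $n$ samples from $\mu$, with independent Gaussian noise of any variance including zero, satisfies $\mathbb E\|\hat f-f^*\|^2_{L_2(\mu)}\ge\mathcal R(n)$.*

*(b) The Gram matrix of $N$ independent samples satisfies $\mathbb E\sum_{i>n}\lambda_i(K/N)\le\mathcal R(n)$.*

*Proof.* (a) The posterior mean is optimal. It lies in a space of dimension at most $n$ that depends only on the inputs. By Ky Fan's principle, the expected squared distance from $f^*$ to such a space is at least $\mathcal R(n)$.

(b) Split $\phi$ into its projection on the top $n$ eigenvectors of $\mathbb E\,\phi\otimes\phi$ and the remainder. This writes $K/N$ as a matrix of rank at most $n$ plus a PSD matrix of expected trace $\mathcal R(n)$. ∎

### 3.2 Hadamard products and bands

By the Schur product theorem, $A\preceq A'$ implies $A\odot B\preceq A'\odot B$ for every PSD matrix $B$. Consequently, if $A$ and $B$ are PSD and the diagonal of $B$ is at most one, then
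$$\|A\odot B\|_{\rm op}\le\|A\|_{\rm op}\qquad\text{and}\qquad\operatorname{tr}(A\odot B)\le\operatorname{tr}A. \tag{1}$$

Let $A$ be PSD with $\operatorname{tr}A\le1$, and let $q$ be dyadic. The *band* $A^{[q]}$ is the part of the spectral decomposition of $A$ with eigenvalues in $(\frac1{2q},\frac1q]$. It satisfies
$$A^{[q]}\preceq A,\qquad\|A^{[q]}\|_{\rm op}\le1/q,\qquad\operatorname{rank}A^{[q]}\le2q. \tag{2}$$

## 4 Main results

Let $\kappa_1,\dots,\kappa_d$ be known kernels, as in Section 3.1, with $\kappa_j(x,x)\le1$. The main example is $\kappa_j(x,z)=x_jz_j$ on $[-1,1]^d$. Set $\kappa_0=1$ and $L_w=\sum_jw_j\kappa_j$.

**Assumption 1 (Unknown metric).** The kernel $L$ is PSD and satisfies $L(x,x)\le1$. Moreover, $L\preceq\Gamma L_{w^*}$ for some $w^*\in\Delta_d$ and $\Gamma\ge1$.

The introduction treats the case $L=L_{w^*}$ and $\Gamma=1$.

**Assumption 2 (Profile).** The function $g(t)=\sum_{i\ge0}a_it^i$ has $a_i\ge0$ and $g(1)\le1$. The degree $\ell\ge1$ and the numbers $\epsilon\in(0,\frac14]$ and $a\in(0,1]$ satisfy
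$$\sum_{i>\ell}a_i\le\epsilon\qquad\text{and}\qquad\min_{1\le i\le\ell}a_i\ge a .$$

Positivity of the low-order coefficients is also required in [27].

**Assumption 3 (Data).** The target $f^*$ is a centered Gaussian process with covariance $g(L)$, and $y_p=f^*(x^{(p)})+\xi_p$. The pairs $(x^{(p)},\xi_p)$ are i.i.d. and independent of $f^*$, with $\mathbb E\xi^4\le3$.

The joint law of $(x,\xi)$ is otherwise arbitrary. In particular, $\xi$ may contain a deterministic function of $x$. We write $\mu$ for the law of $x$ and define $\mathcal R(n)$ from the kernel $g(L)$.

### 4.1 The algorithm

The basic step alternates KRR with a multiplicative update by the DN estimator, and then sparsifies the weights.

> **Algorithm 1:** $\mathtt{Reweight}(K_1,\dots,K_d;\,u,s)$
>
> **Require:** PSD matrices with $\|K_j\|_{\rm op}\le s$, where $s\ge1$, and labels $u\in\mathbb R^N$.
>
> 1. Let $v\in\Delta_d$ be uniform and set $\tau=1/(1+2s\|u\|_2^2)$.
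> 2. Repeat $\lceil\tau^{-1}\log(1+2s^2\log d)\rceil$ times:
>    - fit KRR, $\beta=(I+K_v)^{-1}u$;
>    - compute the DN estimator $\mathcal D_j=\beta^\top K_j\beta$;
>    - replace $v_j$ by $v_j^{1-\tau}e^{\tau\mathcal D_j}$ and normalize $v$.
> 3. Draw $\lceil32s\log N\rceil$ independent indices from $v$ and return their empirical distribution.

We apply this step once per degree, at all scales. A *node* is a dyadic sequence $\nu=(s_1,\dots,s_i)$ with $i\le\ell$ whose *budget* $m_\nu=s_1\cdots s_i$ is at most $N$. Its parent is $\nu'=(s_1,\dots,s_{i-1})$. The root $\emptyset$ has budget one.

Set $R=1/\epsilon$ and let $\bar t$ denote the projection of $t$ onto $[-R,R]$. Let $\psi$ be the Huber loss, equal to $t^2$ for $|t|\le2R$ and to $4R|t|-4R^2$ otherwise.

> **Algorithm 2:** Multiscale IRKM
>
> **Require:** the sample, the base kernels, $\ell$ and $\epsilon$.
>
> 1. Set $P_\emptyset=\mathbf 1\mathbf 1^\top/N$.
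> 2. For every node $\nu=(s_1,\dots,s_i)\ne\emptyset$, in order of length:
>    - set $K_j=s_i\,P_{\nu'}\odot\kappa_j$ for $j=1,\dots,d$;
>    - draw a fresh $\zeta_\nu\sim\mathcal N(0,I/m_\nu)$ and set $u_\nu=\mathbf y+\zeta_\nu$;
>    - compute $v_\nu=\mathtt{Reweight}(K_1,\dots,K_d;\,u_\nu,s_i)$;
>    - set $P_\nu=I-(I+K_{v_\nu})^{-1}$.
> 3. Let $\bar w$ be the average of the vectors $v_\nu$, and set $\bar K=2^{-\ell}(1+L_{\bar w})^\ell$.
> 4. Set $\rho=\epsilon^2\sqrt{N/(\ell\log d)}$. Find an $\epsilon$-minimizer $\hat h$ of $\frac1N\sum_p\psi(h(x^{(p)})-\bar y_p)$ over
> $$\mathcal F_\rho=\Big\{\sum_{j=0}^dh_j:\ \sum_{j=0}^d\|h_j\|_{\bar K\kappa_j}\le\rho\Big\},$$
> where $\|\cdot\|_K$ is the RKHS norm of $K$.
> 5. Return $\hat f$, the projection of $\hat h$ onto $[-R,R]$.

The matrix $P_\nu$ maps labels to the fitted values of the reweighted machine. The added noise makes $u_\nu$ as informative as a batch of about $m_\nu$ samples, and it plays the role of resampling in IRKM. Step 4 is a convex problem that reweights one last factor. The algorithm does not use $g$, $\Gamma$ or $n$.

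### 4.2 The oracle inequality

Define
$$\Lambda=\frac{\Gamma\log(dN)}{a\,\epsilon}\ \ge2 .$$

**Theorem 3 (Matching the oracle).** *There are constants $C_\ell=2^{O(\ell)}$ with the following property. Suppose that Assumptions 1–3 hold and that $N\ge n\Lambda^{C_\ell}$ for an integer $n\ge1$. Then, on a fresh pair $(x,y)$, the output of Algorithm 2 satisfies*
$$\mathbb E\big(\hat f(x)-y\big)^2\le\mathbb E\xi^2+\mathcal R(n)+C\epsilon .$$
*In particular, if $\mathbb E[\xi\mid x]=0$, then*
$$\mathbb E\|\hat f-f^*\|^2_{L_2(\mu)}\le\mathcal R(n)+C\epsilon .$$
*The expected number of arithmetic operations and base kernel evaluations is at most $\Lambda^{C_\ell}(N^4+dN^3)$.*

The proof appears in Appendix A. By Lemma 2(a), the sample size is optimal up to the factor $\Lambda^{C_\ell}$ and the additive error. This holds for each individual pair $(\mu,L)$, and not only in the worst case.

Although the algorithm updates only coordinate weights, it competes with full metrics.

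**Corollary 4 (Mahalanobis metrics).** *Let $M$ be any PSD matrix with $x^\top Mx\le1$ on $[-1,1]^d$. For every distribution on $[-1,1]^d$, Theorem 3 applies to the covariance $g(x^\top Mz)$, with $\kappa_j(x,z)=x_jz_j$ and $\Gamma=\pi/2$.*

*Proof.* Nesterov's theorem [19] states that, for PSD $M$,
$$\max\{\operatorname{tr}(MY):Y\succeq0,\ Y_{jj}=1\}\le\tfrac\pi2\max_{x\in\{\pm1\}^d}x^\top Mx .$$
By semidefinite duality, the left side is the least trace of a diagonal matrix that dominates $M$. Hence $M\preceq\frac\pi2\mathrm{Diag}(w^*)$ for some $w^*\in\Delta_d$. ∎

## 5 Proof sketch of Theorem 3

### 5.1 Splitting the target by scale

An arbitrary distribution has no useful basis of orthogonal polynomials. We replace the Fourier expansion by a recursion on Gram matrices: multiply by a band of $L$, split the product into bands, and repeat.

This writes the target as a sum of polylogarithmically many independent Gaussian components, plus a remainder that the oracle cannot learn. A component in band $q$ has dimension at most $2q$. It arises from a parent component through one multiplication.

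### 5.2 Fitting one function reveals a whole component

Suppose that the machine at a node nearly spans the parent. After reweighting, all DN scores are at most about $\log d$, so the residual is nearly orthogonal to the child.

This remains true as the Gaussian coefficients of the child vary. The residual therefore barely responds to these coefficients. Its response is comparable to $(I+K_v)^{-1}$, so the new machine nearly spans the child. The argument does not need the algorithm to select the true coordinates.

One difficulty is that the parent machine was fitted to the same target. The added noise deals with this. Given the earlier labels, the coefficients of the child are still Gaussian, and their precision is controlled by the budget of the parent.

### 5.3 From components to the observed function

A space that captures most directions of a component could still miss the one direction in which $f^*$ lies, because the space was chosen using $f^*$. We distinguish two cases. Let $r$ be the finest band of $L$ among the factors of the component.

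- If $q\gg r$, the sparsified weights have a description much shorter than $q$, and a union bound excludes such a coincidence.
- If $q$ is at most polylogarithmically larger than $r$, we approximate only the parent and leave the finest factor to Step 4. That factor has operator norm at most $1/r$, which makes the error small for all coefficients of typical length.

## 6 Conclusion

For targets drawn from the kernel's own prior, learning the weights costs only logarithmic factors in sample size, and it can be done efficiently under every input distribution. Two problems remain open here. One is to make the overhead polynomial in $1/\epsilon$ for kernels of unbounded degree. The other is to treat dense metrics that are normalized only in $L_2(\mu)$, such as the rotated models in [27].

# Appendix

## A Proof of Theorem 3

Call a quantity *moderate* if it is at most $\Lambda^{2^{O(\ell)}}$. Set $J=2+\log_2N$. There are at most $J^\ell$ nodes, and $J^{\ell^2}$ and $\ell!$ are moderate.

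Let $Q$ be the least dyadic number that is at least $nJ^{2\ell}/\epsilon$. Then $Q/n$ is moderate. By enlarging $C_\ell$, we may assume that $N/Q$ exceeds any given moderate quantity.

### A.1 Decomposition of the target

For dyadic $r\le Q$, set $L^{(r)}=N\,(L/N)^{[r]}$. By (2), this matrix satisfies $L^{(r)}\preceq L$, has rank at most $2r$, and has operator norm at most $N/r$.

A *chain* of length $i\le\ell$ is a sequence $c=(r_1,q_1,\dots,r_i,q_i)$ of dyadic numbers, each at most $Q$, with $r_1\le\dots\le r_i$. Its parent $c'$ omits the last pair. There are at most $J^{2\ell}$ chains. Set $q_0=1$ and
$$A_\emptyset=\mathbf 1\mathbf 1^\top/N,\qquad A_c=\big(A_{c'}\odot L^{(r_i)}\big)^{[q_i]} .$$
By (1) and (2), we have $\operatorname{tr}A_c\le\operatorname{tr}A_{c'}\le1$.

**Proposition 5.** *The Gram matrix of the covariance decomposes as*
$$g(L)/N=\sum_cb_cA_c+B,$$
*where $a_i\le b_c\le\ell!$ for chains of length $i$, the matrix $B$ is PSD, and $\mathbb E\operatorname{tr}B\le\mathcal R(n)+2\epsilon$.*

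The proof appears in Appendix B.1.

We next choose factorizations $A_c=\Phi_c\Phi_c^\top$ that depend only on $X$. Write $L^{(r)}=Z_rZ_r^\top$ and set
$$\Phi_\emptyset=\mathbf 1/\sqrt N,\qquad\Phi_c=(\Phi_{c'}\bullet Z_{r_i})\,V_c .$$
The columns of $V_c$ are the right singular vectors of $\Phi_{c'}\bullet Z_{r_i}$ that belong to the band $q_i$. They are orthonormal, and there are at most $2q_i$ of them.

By Proposition 5, the sample has the same law as if its labels were generated by
$$\mathbf y=\mathbf f+\mathbf f_B+\boldsymbol\xi,\qquad\mathbf f=\sum_c\sqrt{b_c}\,\Phi_cG_c. \tag{3}$$
Here, given $X$ and $\boldsymbol\xi$, the vectors $G_c\sim\mathcal N(0,I)$ and $\mathbf f_B\sim\mathcal N(0,B)$ are independent. We use (3) to compute expectations of functions of the sample.

### A.2 Covering and approximating the components

The following proposition is the core of the argument. Its proof appears in Appendix B.2.

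**Proposition 6 (Covering).** *There are exponents $\gamma_0,\dots,\gamma_\ell\le2^{O(\ell)}$ with the following property. Let $c$ be a chain of length $i$ with $q_1\le\dots\le q_i$. Let $\theta\in(0,1]$, set $T=(\Lambda/\theta)^{\gamma_i}$, and suppose $Tq_i\le N$. Then there is a nonrandom node $\nu=(s_1,\dots,s_i)$ with*
$$m_\nu\le Tq_i,\qquad s_t\le Tq_t/q_{t-1}\quad(t\le i),\qquad\mathbb E\operatorname{tr}\big(A_c(I-P_\nu)\big)\le\theta .$$

For $\mathbf h\in\mathbb R^N$, let $\|\mathbf h\|_*$ be the least $t$ such that $\sqrt N\,\mathbf h$ is the vector of sample values of a function in $\mathcal F_t$. This quantity is homogeneous and subadditive. The next proposition is proved in Appendix B.3.

**Proposition 7 (Approximation).** *Let $\delta\in(0,1]$ be such that $1/\delta$ is moderate. There is a moderate $S$ such that, if $N\ge SQ$, every chain $c$ admits a random vector $\mathbf h_c$ with*
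$$\mathbb E\|\mathbf h_c\|_*^2\le SQ\qquad\text{and}\qquad\mathbb E\|\Phi_cG_c-\mathbf h_c\|_1\le C\sqrt{\delta N}.$$

### A.3 Main proof

**Training error.** Set $\mathbf h=\sum_c\sqrt{b_c}\,\mathbf h_c$. The sum $\sum_c\sqrt{b_c}$ is moderate, so Proposition 7 with a suitable $\delta$ gives
$$\mathbb E\|\mathbf f-\mathbf h\|_1\le\epsilon^2\sqrt N .$$
The ratios $\mathbb E\|\mathbf h\|_*/\sqrt Q$ and $N/\rho^2$ are also moderate. For large $C_\ell$, Markov's inequality therefore gives $\mathbb P(\|\mathbf h\|_*>\rho)\le\epsilon^3$.

Let $\widehat{\mathcal L}$ be the objective in Step 4. The loss $\psi$ is $4R$-Lipschitz and satisfies $\psi(t)\le t^2$. On the event $\|\mathbf h\|_*\le\rho$, we deduce
$$\min_{\mathcal F_\rho}\widehat{\mathcal L}\le\|\mathbf f-\mathbf y\|_2^2+\frac{4R}{\sqrt N}\|\mathbf f-\mathbf h\|_1+\frac{4R}N\sum_p|y_p-\bar y_p| .$$
Off this event, the minimum is at most $\widehat{\mathcal L}(0)\le R^2$.

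By (3), we have $\mathbb E\|\mathbf f-\mathbf y\|_2^2=\mathbb E\xi^2+\mathbb E\operatorname{tr}B$. Since $\mathbb Ey^4\le48$, we also have
$$\mathbb E|y-\bar y|\le48/R^3\qquad\text{and}\qquad\mathbb E(y-\bar y)^2\le48/R^2. \tag{4}$$
Recalling $R=1/\epsilon$ and Proposition 5, we conclude
$$\mathbb E\,\widehat{\mathcal L}(\hat h)\le\mathbb E\xi^2+\mathcal R(n)+C\epsilon. \tag{5}$$

**Generalization.** Let $\mathcal G$ be the union of the classes $\mathcal F_\rho$ over all $\bar w\in\Delta_d$. This class does not depend on the sample.

Each kernel $\bar K\kappa_j$ is a convex combination of the $(d+1)^{\ell+1}$ products $\kappa_\alpha=\kappa_{\alpha_0}\cdots\kappa_{\alpha_\ell}$. For $G\sim\mathcal N(0,I_N)$, Lemma 9 therefore gives
$$\mathbb E\sup_{h\in\mathcal G}\frac1N\sum_pG_p\,h(x^{(p)})\le\frac\rho N\,\mathbb E\max_\alpha\sqrt{G^\top\kappa_\alpha G}\le C\rho\sqrt{\frac{\ell\log d}N}=C\epsilon^2 .$$
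The Rademacher complexity of $\mathcal G$ is at most $\sqrt{\pi/2}$ times this Gaussian average.

Given $f^*$, the samples are i.i.d. The map $t\mapsto(\bar t-\bar y)^2$ is $4R$-Lipschitz and is at most $\psi(t-\bar y)$. Symmetrization and the contraction inequality [12] thus yield
$$\mathbb E(\hat f(x)-\bar y)^2\le\mathbb E\,\widehat{\mathcal L}(\hat h)+CR\epsilon^2 .$$
By (4), replacing $\bar y$ by $y$ on the left costs at most $C\epsilon^2$. Together with (5), this proves the risk bound.

**Running time.** At every node, $s_i\le m_\nu\le N$, and hence
$$s_i\,\mathbb E\|u_\nu\|_2^2=s_i\,(\mathbb Ey^2+N/m_\nu)\le CN .$$
The expected total number of KRR fits is therefore $N$ times a moderate factor. One fit and its DN scores cost $O(N^3+dN^2)$.

For Step 4 we use the Frank–Wolfe method. After $k$ steps its error is at most $2C_f/(k+2)$, where $C_f$ is the curvature constant [11, Theorem 1]. Here $C_f\le8\rho^2$, because $\psi'$ is $2$-Lipschitz and functions in $\mathcal F_\rho$ are bounded by $\rho$. Thus $\lceil16\rho^2/\epsilon\rceil\le CN$ steps suffice.

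Each step maximizes $\beta^\top(\bar K\odot\kappa_j)\beta$ over $j$, where $\beta$ is the vector of loss derivatives, and so costs $O(dN^2)$. This completes the proof. ∎

## B Proof of propositions for the main result

### B.1 Proof of Proposition 5

Write $L=\sum_{r\le Q}L^{(r)}+L^{(\infty)}$, where $L^{(\infty)}$ is PSD and $\|L^{(\infty)}/N\|_{\rm op}\le1/Q$. For $i\le\ell$, expand $L^{\odot i}/N$ into at most $J^i$ Hadamard products. By (1), every product that contains $L^{(\infty)}$ has operator norm at most $1/Q$.

In each remaining product, sort the factors so that $r_1\le\dots\le r_i$. Starting from $A_\emptyset$, multiply by one factor at a time. After each multiplication, split the result into its bands $q\le Q$ and a remainder of operator norm at most $1/Q$.

The bands produce the matrices $A_c$. There are at most $J^i$ remainders, and by (1) later multiplications do not increase their norms. The coefficient $b_c$ is $a_i$ times the number of distinct orderings of $(r_1,\dots,r_i)$.

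Let $B_1$ be the sum of all these small terms, with their coefficients $a_i$. It satisfies $0\preceq B_1\preceq g(L)/N$ and $\|B_1\|_{\rm op}\le J^{2\ell}/Q\le\epsilon/n$. Hence
$$\operatorname{tr}B_1\le n\|B_1\|_{\rm op}+\sum_{i>n}\lambda_i(B_1)\le\epsilon+\sum_{i>n}\lambda_i\big(g(L)/N\big).$$
The terms of degree above $\ell$ form a PSD matrix $B_2$ of trace at most $\epsilon$. Set $B=B_1+B_2$ and apply Lemma 2(b). ∎

### B.2 Proof of Proposition 6

We induct on $i$. For $i=0$, take the root and $\gamma_0=0$, since $A_\emptyset(I-P_\emptyset)=0$.

**Step 1: Choice of the node.** Let $i\ge1$ and write $q=q_i$, $q'=q_{i-1}$. For a large absolute constant $C_1$, set
$$\theta'=\frac{\theta^4}{(C_1\Lambda)^2},\qquad T'=(\Lambda/\theta')^{\gamma_{i-1}} .$$
Let $s$ be the least dyadic number with
$$s\ge\frac{\ell\Lambda T'}{\theta'}\cdot\frac q{q'} . \tag{6}$$
Taking $\gamma_i=C(\gamma_{i-1}+\ell)$ with $C$ large ensures $T\ge2\ell\Lambda T'^2/\theta'$. This recursion gives $\gamma_\ell\le2^{O(\ell)}$.

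Apply the induction hypothesis to $c'$ with accuracy $\theta'$. It gives a node $\nu'$ with budget $m'\le T'q'$ and matrix $P'=P_{\nu'}$. Append $s$ to $\nu'$ to obtain $\nu$. Then $s\le Tq/q'$ and $m_\nu=sm'\le Tq\le N$, so $\nu$ is a node with the required bounds.

Let $K_j=sP'\odot\kappa_j$, and let $v^\star$, $\beta$, $D$ and $H$ be as in Lemma 8 for the labels $u_\nu$. Every matrix $P$ in Algorithm 2 satisfies $0\preceq P\preceq I$. By (1) and induction along the tree, its trace is at most its budget. Therefore $\|K_j\|_{\rm op}\le s$ and $\operatorname{tr}K_j\le m_\nu$.

The noise $\zeta_\nu$ is independent of the matrices $K_j$. Lemma 8(b) and Lemma 9 thus give
$$\mathbb ED\le C\log d. \tag{7}$$

**Step 2: The residual is nearly orthogonal to the component.** Write $\Phi=\Phi_c=\widetilde\Phi+E$, where
$$\widetilde\Phi=\big((P'\Phi_{c'})\bullet Z_{r_i}\big)V_c,\qquad E=\big(((I-P')\Phi_{c'})\bullet Z_{r_i}\big)V_c . \tag{8}$$
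The rows of $Z_{r_i}$ have norm at most one, and $(I-P')^2\preceq I-P'$. Hence
$$\mathbb E\|E\|_F^2\le\mathbb E\operatorname{tr}\big(A_{c'}(I-P')\big)\le\theta'. \tag{9}$$
By (2), we have $P'A_{c'}P'\preceq P'/q'$. Assumption 1 now gives
$$\widetilde\Phi\widetilde\Phi^\top\preceq(P'A_{c'}P')\odot L^{(r_i)}\preceq\frac\Gamma{q'}\,P'\odot L_{w^*} . \tag{10}$$
The right side equals $\frac\Gamma{sq'}K_{w^*}$, and therefore
$$\|\widetilde\Phi^\top\beta\|_2^2\le\frac{\Gamma D}{sq'} . \tag{11}$$

**Step 3: Integration by parts.** Write $G=G_c$ and $b=b_c\ge a$. Let $\nu_1,\dots,\nu_{i-1}$ be the ancestors of $\nu$ other than the root. Condition on the following quantities:

- the inputs $X$ and the vectors $\mathbf y-\sqrt b\,\Phi G$ and $\zeta_\nu$;
- the labels $u_{\nu_t}$ and the indices sampled at $\nu_t$, for all $t<i$.

This fixes $P'$, the matrices $K_j$ and $\widetilde\Phi$. The sampled indices depend on $G$ only through the labels $u_{\nu_t}$. Each of these labels reveals $\sqrt b\,\Phi G+\zeta_{\nu_t}$. Hence $G$ is conditionally Gaussian, with some mean $\bar G$ and with precision matrix
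$$\Omega=I+b\Big(\sum_{t<i}m_{\nu_t}\Big)\Phi^\top\Phi,\qquad\operatorname{tr}\Omega\le2q+b\ell m'\le\frac{3b\ell T'q}a .$$

Under this conditioning, $\beta$ is a smooth Lipschitz function of $G$ with Jacobian $\sqrt b\,H^{-1}\Phi$, by Lemma 8(a). Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\sqrt b\;\mathbb E\operatorname{tr}(\widetilde\Phi^\top H^{-1}\Phi)=\mathbb E\big\langle\Omega(G-\bar G),\,\widetilde\Phi^\top\beta\big\rangle\le\big(\mathbb E\operatorname{tr}\Omega\big)^{1/2}\big(\mathbb E\|\widetilde\Phi^\top\beta\|_2^2\big)^{1/2} .$$
Inserting (11), (7) and (6), we obtain
$$\mathbb E\operatorname{tr}(\widetilde\Phi^\top H^{-1}\Phi)\le C\sqrt{\frac{\ell\Lambda T'q}{sq'}}\le C\sqrt{\theta'} .$$
Since $H\succeq I$ and $\|\Phi\|_F\le1$, we also have $\operatorname{tr}(E^\top H^{-1}\Phi)\le\|E\|_F$. Together with (9), this yields
$$\mathbb E\operatorname{tr}(A_cH^{-1})\le C\sqrt{\theta'}. \tag{12}$$

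**Step 4: Return to the fitted machine.** By Lemma 8(a) and (c), with probability at least $1-1/N$ we have
$$I-P_\nu\preceq4(I+K_{v^\star})^{-1}\preceq4(1+2D)H^{-1} .$$
The number $\operatorname{tr}(A_c(I-P_\nu))$ lies in $[0,1]$, so it is at most its own square root. The Cauchy–Schwarz inequality, (7) and (12) now give
$$\mathbb E\operatorname{tr}\big(A_c(I-P_\nu)\big)\le\frac1N+2\sqrt{\mathbb E(1+2D)}\,\sqrt{\mathbb E\operatorname{tr}(A_cH^{-1})}\le\frac1N+C\sqrt\Lambda\,\theta'^{1/4} .$$
The last term equals $C\theta/\sqrt{C_1}$, which is at most $\theta/2$ for large $C_1$. Finally, $N\ge T\ge2/\theta$. This completes the induction. ∎

### B.3 Proof of Proposition 7

**Two bounds on the norm.** Let $v$ be a probability vector on $\{0,\dots,d\}$. We claim that
$$\mathbf h\mathbf h^\top\preceq t\,(\bar K\odot L_v)/N\quad\Longrightarrow\quad\|\mathbf h\|_*^2\le t. \tag{13}$$
Indeed, the hypothesis gives $\sqrt N\,\mathbf h=(\bar K\odot L_v)\alpha$ for some $\alpha$ with $\alpha^\top(\bar K\odot L_v)\alpha\le t$. The functions $h_j=v_j\sum_p\alpha_p(\bar K\kappa_j)(x^{(p)},\cdot)$ sum to a function with these sample values. By Jensen's inequality, the sum of their norms is at most $\sqrt t$.

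Next, every node other than the root satisfies $P_\nu\preceq s_iP_{\nu'}\odot L_{v_\nu}$ and $L_{v_\nu}\preceq J^\ell L_{\bar w}$. Moreover, $L_{\bar w}^{\odot i}\preceq2^\ell\bar K$ for $0\le i\le\ell$. With the moderate number $S_0=(2J^\ell)^\ell$, induction gives, for every node,
$$P_\nu\preceq m_\nu S_0\,\bar K/N. \tag{14}$$

**Negligible chains.** For the empty chain, take $\mathbf h_c=\Phi_\emptyset G_\emptyset$ and apply (13) and (14).

Call a nonempty chain *admissible* if
$$q_{t-1}\le q_t\le4q_{t-1}r_t/\delta\qquad\text{for all }t\le i .$$
If the first inequality fails at $t$, then the band at step $t$ is empty, by (1) and (2). If the second fails, that band has rank at most $4q_{t-1}r_t$ and norm at most $1/q_t$, so its trace is below $\delta$. In both cases $\operatorname{tr}A_c\le\delta$, and we take $\mathbf h_c=0$.

Now fix an admissible chain, and write $\Phi=\Phi_c$, $G=G_c$, $q=q_i$ and $r=r_i$. Proposition 6 with accuracy $\delta$ gives a moderate $T_1$ and a node $\nu$. Since $r_t\le r$, this node satisfies $s_t\le4T_1r/\delta$ for all $t$.

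Given $X$, the matrix $P_\nu$ is determined by the indices sampled along the path to $\nu$. There are at most $C\ell T_1r\log N/\delta$ of them. Hence $P_\nu$ belongs to a family, determined by $X$, of at most $e^{T_2r}$ matrices, where $T_2\ge1$ is moderate.

**Case 1: $q\ge T_2r/\delta$.** Set $\mathbf h_c=P_\nu\Phi G$. Every matrix $P$ in the family satisfies $\|(I-P)\Phi\|_{\rm op}^2\le1/q$. Applying Lemma 9 conditionally on $X$, we get
$$\mathbb E\|(I-P_\nu)\Phi G\|_2^2\le2\,\mathbb E\|(I-P_\nu)\Phi\|_F^2+\frac{4(1+T_2r)}q\le10\delta .$$
The $\ell_1$ bound follows from $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$.

Moreover, $\mathbf h_c\mathbf h_c^\top\preceq\|\Phi G\|_2^2\,P_\nu$. Thus (13) and (14) give $\mathbb E\|\mathbf h_c\|_*^2\le T_1S_0Q$.

**Case 2: $q<T_2r/\delta$.** Apply Proposition 6 to the parent $c'$ with accuracy $\delta^2/T_2$. This gives a moderate $T_3$ and a node with matrix $P'$ and budget at most $T_3q_{i-1}$. Define $\widetilde\Phi$ and $E$ by (8) with this $P'$, and set $\mathbf h_c=\widetilde\Phi G$. By (10), (14) and (13),
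$$\mathbb E\|\mathbf h_c\|_*^2\le\Gamma T_3S_0\,\mathbb E\|G\|_2^2\le2\Gamma T_3S_0Q .$$

It remains to bound $\Phi G-\mathbf h_c=EG$. Write $(I-P')\Phi_{c'}=\mathrm{Diag}(e)\,U$, where the rows of $U$ have norm at most one and $e$ is the vector of row norms. Then $\mathbb E\|e\|_2^2\le\delta^2/T_2$, and
$$EG=\mathrm{Diag}(e)\,(U\bullet Z_r)V_cG .$$
By (1), we have
$$\|U\bullet Z_r\|_{\rm op}^2=\|L^{(r)}\odot UU^\top\|_{\rm op}\le N/r .$$
Hence $\|EG\|_1\le\|e\|_2\|G\|_2\sqrt{N/r}$ for every value of $G$. Taking expectations gives
$$\mathbb E\|EG\|_1\le\sqrt{\frac{\delta^2}{T_2}\cdot2q\cdot\frac Nr}\le\sqrt{2\delta N}.$$

The choice $S=S_0\max(T_1,2\Gamma T_3)$ completes the proof. ∎

## C Technical lemmas

**Lemma 8 (Reweighting).** *Let $K_1,\dots,K_d$ be PSD matrices with $\|K_j\|_{\rm op}\le s$, where $s\ge1$. For $u\in\mathbb R^N$, let $v^\star$ minimize*
$$\Psi(v)=u^\top(I+K_v)^{-1}u+\sum_jv_j\log v_j$$
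*over $\Delta_d$. Set $\beta=(I+K_{v^\star})^{-1}u$ and $D=\max_j\beta^\top K_j\beta$.*

*(a) The map $u\mapsto\beta$ is smooth. Its Jacobian is $H^{-1}$, where $I\preceq H\preceq(1+2D)(I+K_{v^\star})$.*

*(b) If $u=\mathbf y+\zeta$, then $D\le\log d+\frac12\|\mathbf y\|_2^2+2\max_j\zeta^\top K_j\zeta$.*

*(c) With probability at least $1-1/N$ over its last step, the output $\hat v$ of Algorithm 1 satisfies $I+K_{v^\star}\preceq4(I+K_{\hat v})$.*

*Proof.* Let $F(v)=u^\top(I+K_v)^{-1}u$, $\beta_v=(I+K_v)^{-1}u$ and $\mathcal D_j(v)=\beta_v^\top K_j\beta_v$. Then $\partial_jF=-\mathcal D_j(v)$. For $v>0$ and $\eta\in\mathbb R^d$,
$$0\le\nabla^2F(v)[\eta,\eta]=2\beta_v^\top K_\eta(I+K_v)^{-1}K_\eta\beta_v\le2\sum_j\frac{\eta_j^2\,\mathcal D_j(v)}{v_j}\le2s\|u\|_2^2\sum_j\frac{\eta_j^2}{v_j}. \tag{15}$$
The middle inequality follows from the Cauchy–Schwarz bound
$$(z^\top K_\eta\beta_v)^2\le z^\top K_vz\cdot\sum_j\eta_j^2\mathcal D_j(v)/v_j ,$$
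which holds for all $z$. Thus $\Psi$ is strictly convex. Its minimizer is interior and satisfies $v_j^\star\propto\exp(\beta^\top K_j\beta)$.

(a) The last identity shows that $u=\nabla\varphi(\beta)$, where
$$\varphi(\beta)=\tfrac12\|\beta\|_2^2+\tfrac12\log\sum_j\exp(\beta^\top K_j\beta).$$
The Hessian of $\varphi$ is
$$H=I+K_{v^\star}+2\operatorname{Cov}_{j\sim v^\star}(K_j\beta)\succeq I .$$
So $\nabla\varphi$ is a diffeomorphism, and its inverse has Jacobian $H^{-1}$. The upper bound follows from $K_j\beta\beta^\top K_j\preceq(\beta^\top K_j\beta)K_j$.

(b) The formula for $v^\star$ gives
$$D\le\log\sum_je^{\beta^\top K_j\beta}=\beta^\top K_{v^\star}\beta-\sum_jv_j^\star\log v_j^\star\le\beta^\top K_{v^\star}\beta+\log d .$$
Write $K=K_{v^\star}$. The matrix $K(I+K)^{-2}$ is dominated by both $I/4$ and $K$. Therefore $\beta^\top K\beta\le\frac12\|\mathbf y\|_2^2+2\zeta^\top K\zeta$.

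(c) The update in Algorithm 1 is mirror descent on $\Psi$ with step $\tau$ and the entropy as mirror map. By (15), $\Psi$ is $1/\tau$-smooth and $1$-strongly convex relative to the entropy. For such functions, [13, Theorem 3.1] gives, after $k$ steps from the uniform vector,
$$\Psi(v)-\Psi(v^\star)\le\frac{\log d}{(1-\tau)^{-k}-1}.$$
For our choice of $k$, the right side is at most $1/(2s^2)$. By Pinsker's inequality, the left side is at least $\frac12\|v-v^\star\|_1^2$. Hence $\|v-v^\star\|_1\le1/s$, and so $I+K_{v^\star}\preceq2(I+K_v)$.

The matrix Chernoff inequality [25] states the following. If independent PSD $N\times N$ matrices have norm at most $b$ and their sum has mean $I$, then the sum dominates $I/2$ except with probability at most $Ne^{-1/(8b)}$.

Let $j_1,\dots,j_{k'}$ be the sampled indices and set $W=(I+K_v)^{-1/2}$. Apply the inequality to the matrices $W(I+K_{j_t})W/k'$, with $b=2s/k'$. Since $k'\ge32s\log N$, we obtain $I+K_v\preceq2(I+K_{\hat v})$ except with probability at most $1/N$. ∎

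**Lemma 9 (Maximal inequality).** *Let $G$ be a standard Gaussian vector, and let $M_1,\dots,M_k$ be fixed matrices with operator norm at most $\sigma$. Then*
$$\mathbb E\max_{j\le k}\big(\|M_jG\|_2-\|M_j\|_F\big)_+^2\le2\sigma^2(1+\log k).$$

*Proof.* The function $\|M_jG\|_2$ is $\sigma$-Lipschitz and has mean at most $\|M_j\|_F$. By Gaussian concentration [16] and a union bound, the maximum exceeds $t$ with probability at most $\min(1,ke^{-t/(2\sigma^2)})$. Integrating over $t\ge0$ gives the claim. ∎
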